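# Provably SGD Reaches and Keeps the Limiting In-Context Error on Multi-Concept Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu et al. (NeurIPS 2024) study in-context learning (ICL) by a transformer with softmax attention and a ReLU MLP. The model is trained by regularized SGD on noisy, polysemous prompts built from $K_1$ concepts. Their main theorem states an exponential decay of the 0-1 loss, at a rate that needs $\Omega(K_1^3\log(1/\varepsilon))$ iterations to certify error $\varepsilon$. We prove that, with suitable hyperparameters, the same algorithm finishes learning in finite time. After $\widetilde O(K_1)$ prompts, even with batch size one, every later iterate classifies all answerable, unambiguous, noise-free prompts correctly. This sample size is independent of $\varepsilon$ and optimal up to logarithms. In a polynomial regime it is optimal up to a constant. On the training distribution, with $L$ demonstrations and $K$ features, the error stays at $2^{-L}+O(K_1/K)$. We show that a positive floor is unavoidable, which corrects the earlier statement. We also find, up to constants, the fraction of matching demonstrations that the trained model needs out of distribution.

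## 1 Introduction

Language models represent concepts along nearly orthogonal directions, and one word may carry several of them [18]. Bu et al. [1] built a model of ICL on this geometry. It has separate query and key matrices, softmax attention, a ReLU MLP, cross-entropy loss and stochastic gradients. In the notation of Section 3, their main theorem states that, with high probability and after a burn-in period,

$$L^{0-1}_{\mathcal D^*}(\Psi^{(T)})\le\exp\Big(-\frac{C_2\nu^2m\lambda^2(\gamma+T)}{K_1\mathsf q^2((L-1)\mathsf u^2+1)}\Big),\qquad \nu\le2\sqrt2\,\sigma_1. \tag{1}$$

For unit-norm features, their conditions require $\sigma_1\le1$ and $\lambda<1/(mK_1)$. So (1) certifies error $\varepsilon$ only after $\Omega(K_1^3\log(1/\varepsilon))$ iterations, whatever the batch size.

The statement also needs a correction. With probability $2^{-L}$, no demonstration shares the label of the query, and attention has no correct label to copy. Some prompts also have two readings with opposite answers. The second fact alone rules out (1) on the training distribution for large $T$.

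> **Main Question.** What error does SGD reach in this model, how many prompts does it need, and does it stay there?

Our contributions are as follows.

1. We replace exponential convergence by **finite-time convergence that holds at all later iterations**. The algorithm needs $\widetilde O(K_1)$ prompts, with no dependence on $\varepsilon$ and with a linear speed-up in the batch size. A lower bound for all learners matches this up to logarithms.
2. We show that the **limiting error** is $2^{-L}+O(K_1/K)$. Without noise, no weights for this architecture do better to leading order.
3. We prove a **two-sided out-of-distribution (OOD) threshold**. The trained model needs a fraction of order $\lambda K_1/\mathsf u^2$ of the demonstrations to match the query.

We use the data model and the algorithm of [1], but our conditions on the parameters differ from theirs. Section 4 and Appendix A compare the two.

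## 2 Related Work

**Exponential Convergence of SGD.** Exponential rates for the 0-1 loss under a hard margin are known for convex objectives [9, 10, 11]. The proof in [1] carries over the stability argument of [10] through a co-coercivity inequality. That inequality requires convexity, so we give a different argument and use no result of [1].

**Feature Learning in ReLU Networks.** Small initialization drives neurons into cones [12, 13]. Wang and Ma [14] analyze gradient flow on two positively correlated inputs with opposite labels, which is close to the situation of our MLP in the second stage. We borrow this picture, the balancedness of adjacent layers [15], and the differential-inclusion view of stochastic approximation [16].

**Theory of Transformers and In-Context Learning.** After [1], the closest work is Li et al. [2]. They train attention and a ReLU MLP with hinge loss and batches of size $\Omega(\varepsilon^{-2})$. The sequel [3] to [1] treats full-batch training of a residual model for factual recall. The works [4, 5, 6] study attention without a jointly trained MLP. On other tasks, the output layer is known to move before the attention [7, 19]. Han and Ghoshdastidar [7] use this to learn a formal language with a near-linear number of samples, by three-phase training with a linear readout. Le et al. [8] trap full-batch descent for a two-parameter attention model in an invariant region, and our second stage has the same outline. We know of no previous improvement of (1) for the model and algorithm of [1].

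## 3 Problem Setup

**Notations.** We write $[x]_+=\max\{x,0\}$ and $\hat{\boldsymbol a}=\boldsymbol a/\|\boldsymbol a\|$. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $L,\kappa_x,\kappa_y$ and on the numbers $G_O,g_0$ of Section 4.

### 3.1 Data Distribution

Both definitions are from [1]. We take the extra features to be independent.

**Definition 1 (Polysemous Word Model).** The word dictionary $M$ has $K=2K_1+K_2$ columns of norm $\mathsf u$. They are the task-relevant features $\mu_k^\pm$, $k\in[K_1]$, and the irrelevant features $\nu_j$, $j\in[K_2]$. The label dictionary $Q$ has columns $q_k^\pm$ of norm $\mathsf q$ in the positions of $\mu_k^\pm$, and zero columns elsewhere. For some $\kappa_x,\kappa_y<1$,
$$0<\langle\mu_k^+,\mu_k^-\rangle\le\kappa_x\mathsf u^2,\qquad 0<\langle q_k^+,q_k^-\rangle\le\kappa_y\mathsf q^2 .$$
All other pairs of columns are orthogonal. A latent vector $z\in\{0,1\}^K$ generates the word $x=Mz+\xi_x\in\mathbb R^{d_{\mathcal X}}$ and the label $y=Qz+\xi_y\in\mathbb R^{d_{\mathcal Y}}$. The noise vectors are independent $\mathcal N(0,\sigma_\xi^2I)$.

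**Definition 2 (Prompt Distribution $\mathcal D_S$).** Draw a co-concept $k\in[K_1]$ and signs $e_1,\dots,e_{L+1}$ uniformly and independently. Token $l$ contains $\mu_k^{e_l}$ and not $\mu_k^{-e_l}$. It contains each of the other $K-2$ features independently with probability $1/K$; we call these its *extra features*. The prompt is $S=(x_1,y_1,\dots,x_L,y_L,x_{L+1})$, and its label is $e=e_{L+1}$.

A demonstration *matches* if $e_l=e$. A prompt is *answerable* if some demonstration matches. We write $\mu_k^\pm=\boldsymbol a_k\pm\boldsymbol b_k$ and $q_k^\pm=\boldsymbol c_k\pm\boldsymbol d_k$, so that $\boldsymbol a_k\perp\boldsymbol b_k$ and $\boldsymbol c_k\perp\boldsymbol d_k$.

### 3.2 Transformer Model

The model is
$$f(S;\Psi)=\mathsf r\sum_{i=1}^m r_i\Big[\Big\langle w_i,\sum_{l=1}^Lp_ly_l\Big\rangle\Big]_+,\qquad p_l\propto\exp\langle W_Kx_l,W_Qx_{L+1}\rangle .$$
The signs $r_i$ are independent, uniform and frozen. The main text of [1] has $\mathsf r=1$, while its proofs use $\mathsf r=1/m$. We treat $\mathsf r>0$ as a parameter.

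**Training Setting.** The weights $\Psi=(W_K,W_Q,w_1,\dots,w_m)$ are trained jointly by Algorithm 1 of [1], without its stopping test. Step $t$ draws a fresh batch $\mathcal B_t$ of $B$ prompts and sets
$$\Psi^{(t+1)}=\Psi^{(t)}-\eta_t\nabla\Big(\frac1B\sum_{S\in\mathcal B_t}\log\big(1+\exp(-ef(S;\Psi^{(t)}))\big)+\frac\lambda2\|\Psi^{(t)}\|_F^2\Big),\qquad \eta_t=\frac2{\lambda(\gamma+t)} .$$

**Initialization Setting.** We take $W_K=W_Q=\sigma_0I$ and independent $w_i\sim\mathcal N(0,\sigma_1^2I)$, with $\sigma_0,\sigma_1>0$.

**Testing Setting.** The test error is $L^{0-1}_{\mathcal D^*}(\Psi)=\mathbb P_{S\sim\mathcal D^*}(ef(S;\Psi)\le0)$. Ties count as errors, as in the proofs of [1].

## 4 Theoretical Results

Training is governed by four dimensionless numbers, namely the gains and the initial scales of the two layers:
$$G=\frac{\mathsf u^2}{\lambda K_1},\qquad G_O=\frac{\mathsf r^2m\mathsf q^2}{\lambda K_1},\qquad g_0=\sigma_0^2\mathsf u^2,\qquad \iota=\mathsf rm\sigma_1\mathsf q .$$
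For $\delta\in(0,1)$, put $d=\max\{d_{\mathcal X},d_{\mathcal Y}\}$ and
$$\sigma=\frac{\sigma_\xi}{\min\{\mathsf u,\mathsf q\}},\qquad H=\frac{G^5}{\iota},\qquad \ell=\log\frac{KmB\gamma}\delta,\qquad R=\min\Big\{K_1,\frac{\ell}{\log(K/K_1)}\Big\}.$$

**Condition 1.** Fix any $L\ge3$ and any $G_O,g_0>0$. For a sufficiently large constant $C$:

1. $m\ge C\ell$.
2. $G\ge C$ and $\iota\le1/G$.
3. $K\ge H^2K_1$.
4. $\sigma\le H^{-1}(d+K_1^2+K_1\ell)^{-1/2}$.
5. $\gamma\ge H$ and $B\gamma\ge H^2K_1R\,\ell$.

Item 2 says that attention is weakly regularized and that the MLP starts small. Items 3 and 4 limit interference between concepts. Item 5 limits the first step size and allows $B=1$. For comparison, with unit-norm features [1] needs $\sigma=O(1/(K_1\sqrt{d_{\mathcal X}}))$, together with a lower bound on the noise that we do not need.

Call a prompt *unambiguous* if no token has a task-relevant extra feature and each token has at most $G$ irrelevant ones.

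**Theorem 1 (Finite-Time Convergence of the 0-1 Loss).** Under Condition 1, with probability at least $1-\delta$, the following hold simultaneously for all $T\ge\hat T:=G\gamma$.

(i) On the training distribution,
$$\big|L^{0-1}_{\mathcal D_S}(\Psi^{(T)})-2^{-L}\big|\le CG^5K_1/K .$$

(ii) Let $\mathcal D^*$ be any distribution of answerable, unambiguous prompts of length $L$, with independent Gaussian noise of relative level $\sigma_*\le\sigma$. Then
$$L^{0-1}_{\mathcal D^*}(\Psi^{(T)})\le C\exp\Big(-\frac{c}{G^6\sigma_*^2(K_1+d/m)}\Big).$$
If $\sigma_*=0$, the error is exactly zero.

Two choices of hyperparameters show the resulting sample size. In both, take $\iota=1/G$, any $B\le K_1\ell$, and the smallest admissible $\gamma$.

- *The scaling of [1].* Let $\mathsf r=1/m$, $\mathsf u=\mathsf q=1$, $m\asymp\ell$ and $\lambda=1/(G_OmK_1)$. Then $G=G_Om$, so $B\hat T=K_1\,\mathrm{polylog}(K/\delta)$. With the same parameters, (1) requires $\Omega(K_1^3\log(1/\varepsilon))$ iterations.
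- *A tuned output scale.* Let $G$ be a large constant, $\lambda=\mathsf u^2/(GK_1)$ and $\mathsf r=(\mathsf u/\mathsf q)\sqrt{G_O/(Gm)}$. Then item 3 reads $K\ge CK_1$, and
$$B\hat T=O\big(K_1R\log(Km/\delta)\big).$$
Always $R\le\ell$. If $K\ge K_1^{1.01}$ and $K,m,1/\delta$ are polynomial in $K_1$, then $R$ is bounded and $B\hat T=O(K_1\log(K_1/\delta))$.

**Theorem 2 (Lower Bounds).**

(i) If $\sigma_\xi=0$, every $\Psi$ has $L^{0-1}_{\mathcal D_S}(\Psi)\ge2^{-L}(1-2LK_1/K)$.

(ii) If $K_1\ge2$, every classifier has error at least $(2K_1)^{-1}2^{-L}(3K)^{-(L+1)}$ on $\mathcal D_S$, in every dimension and at every noise level.

(iii) Let $K_1\ge2$ and $\delta\le1/4$, and let a learner receive $N$ labeled prompts from $\mathcal D_S$. Suppose that for every dictionary, with probability at least $1-\delta$, it classifies all answerable, unambiguous, noise-free prompts of length $L$ correctly. Then $N\ge(K_1-1)\log(K_1/(4\delta))$.

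Part (ii) shows that (1) cannot hold for all large $T$ when $\mathcal D^*=\mathcal D_S$. Part (iii) shows that the last sample size above is optimal.

**Proposition 1 (Out-of-Distribution Threshold).** Let $\varphi$ denote the fraction of matching demonstrations. On the event of Theorem 1, the following hold for all $T\ge\hat T$.

- A noise-free unambiguous prompt of any length is classified correctly if $\varphi\ge C/G$, and incorrectly if $\varphi\le c/G$.
- Let $\mathcal D^*$ have length $L^*\ge1$, any joint law of co-concept and signs, and extra features and noise as in Definition 2. Then
$$\mathbb P(\varphi\le c/G)-\frac{CG^5L^*K_1}K\le L^{0-1}_{\mathcal D^*}(\Psi^{(T)})\le\mathbb P(\varphi<C/G)+\frac{CG^5L^*K_1}K .$$

**Remark 1 (Comparison with Related Work).** Proposition 1 of [1] asserts that one matching demonstration suffices at every test length. Under Condition 1, it suffices up to lengths of order $\mathsf u^2/(\lambda K_1)$ and fails beyond that order.

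## 5 Proof Idea

We subtract the accumulated sampling noise from the iterates. What remains follows, for each concept, a perturbed differential equation. Neurons can sit on their ReLU kinks, where the drift is discontinuous, so we do not track a single solution. We prove that *every* solution succeeds, however the gates near the kinks are set.

From now on, divide words by $\mathsf u$ and labels by $\mathsf q$. Multiply $W_K,W_Q$ by $\mathsf u$ and $w_i$ by $\mathsf rm\mathsf q$. Then features have unit norm, the output scale is $1/m$, the attention matrices start at $\sqrt{g_0}I$, and $w_i^{(0)}\sim\mathcal N(0,\iota^2I)$.

### 5.1 Reduction to One Concept

Fix a concept and drop its index. Put $\kappa=\langle q^+,q^-\rangle$ and $\kappa'=\langle\mu^+,\mu^-\rangle$. The *state* of the concept consists of
$$\beta_K=W_K\hat{\boldsymbol b},\qquad\beta_Q=W_Q\hat{\boldsymbol b},\qquad\alpha_Q=W_Q\hat{\boldsymbol a},$$
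and of the projections of the neurons on $\mathrm{span}(\boldsymbol c,\boldsymbol d)$. Within a state, these projections are also written $w_i$. Define
$$u_e=\|\boldsymbol b\|\beta_Q+e\|\boldsymbol a\|\alpha_Q,\qquad g_e=2\|\boldsymbol b\|\langle\beta_K,u_e\rangle .$$

Call a prompt *clean* if it has no extra features and no noise. On a clean prompt with label $e$, the number $g_e$ is the logit gap between matching and non-matching demonstrations. If $n$ demonstrations match, the attention output is $v(s)=\boldsymbol c+s\boldsymbol d$ and the model output is $\phi(s)$, where
$$s=e(2p-1),\qquad p=\frac{n\exp(g_e)}{n\exp(g_e)+L-n},\qquad\phi(s)=\frac1m\sum_ir_i[\langle w_i,v(s)\rangle]_+ .$$
Let $\psi=(1+\exp(e\phi(s)))^{-1}$. In the reduced equations, $\mathbb E$ averages over a uniform sign $e$ and an independent $n\sim\mathrm{Bin}(L,1/2)$.

We measure the useful part of a neuron by
$$Z_i=\min\Big\{\langle w_i,v(r_i/4)\rangle,\ \tfrac18\langle w_i,q^{r_i}-\kappa q^{-r_i}\rangle\Big\}.$$
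For the harmful part, let $w_i^\circ$ be $w_i$ minus its projection on the quadrant
$$\{w:\langle w,q^{r_i}\rangle\ge0,\ \langle w,q^{-r_i}-\kappa q^{r_i}\rangle\le0\}.$$
Put $U_i=(\|w_i^\circ\|^2+\iota^2)^{1/2}$ and $\bar U=\frac1m\sum_iU_i$.

**Definition 3 (Reduced Trajectory).** A reduced trajectory is a locally Lipschitz path of states, indexed by $\tau\ge0$, with the following two properties.

*Initial state.* We have $\beta_K=\beta_Q=\sqrt{g_0}\hat{\boldsymbol b}$, $\alpha_Q=\sqrt{g_0}\hat{\boldsymbol a}$ and $\frac1m\sum_i\|w_i(0)\|\le2\iota$. At least $cm$ neurons of each sign are *good*, meaning that $Z_i(0)\ge\iota$ and $\|w_i(0)\|\le C\iota$.

*Dynamics.* Put $\epsilon_i=(1+\|w_i(0)\|)/G$. There are measurable gates $\chi_i(\tau,e,n)\in[0,1]$ that equal $\mathbb 1\{\langle w_i,v(s)\rangle>0\}$ whenever $|\langle w_i,v(s)\rangle|>\iota\epsilon_i$. For almost every $\tau$,
$$\begin{aligned}\dot w_i&=-w_i+r_iG_O\,\mathbb E[e\psi\chi_iv(s)],&\qquad\dot\beta_K&=-\beta_K+\Sigma\beta_Q+\Delta\alpha_Q,\\ \dot\beta_Q&=-\beta_Q+\Sigma\beta_K,&\dot\alpha_Q&=-\alpha_Q+\Delta\beta_K,\end{aligned}\tag{2}$$
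up to errors of norm at most $\epsilon_i$ for $w_i$ and at most $1/G$ for the other three vectors. Here
$$\phi^\flat=\frac1m\sum_ir_i\chi_i\langle w_i,\boldsymbol d\rangle,\qquad J_e=\frac G2\,\mathbb E\big[\psi(1-s^2)\phi^\flat\mid e\big],$$
$$\Sigma=\|\boldsymbol b\|^2(J_++J_-),\qquad\Delta=\|\boldsymbol a\|\|\boldsymbol b\|(J_+-J_-).$$

Let $\bar\eta_t=2/(\gamma+t)$, $\tau_t=\sum_{t'<t}\bar\eta_{t'}$, $\rho_t=\prod_{t'<t}(1-\bar\eta_{t'})$ and $\epsilon_*=\iota/G^3$.

**Lemma 1 (Reduction).** Under Condition 1, with probability at least $1-\delta$, every concept has a reduced trajectory with the following property. For every $t$, its value at $\tau_t$ differs from the state of $\Psi^{(t)}$ by at most $C\epsilon_*$ in each vector.

### 5.2 Convergence of the Reduced Trajectories

Because $\mu^+$ and $\mu^-$ are positively correlated, progress on one query sign can push the other gap below zero. The first stage shows that both gaps recover.

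**Lemma 2 (Growth).** There is $c_*>0$ such that for all $\Gamma,\omega>0$ there is $\theta_*$ with the following property. If $G\ge\theta_*$ and $\iota\le1/G$, every reduced trajectory has a time $\tau_{\rm in}\in[G^{-1/2},\theta_*G^{-1/2}]$ at which
$$g_\pm\ge\Gamma,\qquad\bar U\le\omega\tau_{\rm in},\qquad Z_i\ge c_*\tau_{\rm in}\ \text{ for every good }i .$$

Afterwards, unanswerable prompts act as label noise and weight decay pulls all weights toward zero. The second stage shows that neither undoes the learning.

**Lemma 3 (Regularized Model).** If $G\ge C$ and $\iota\le1/G$, every reduced trajectory satisfies, for all $\tau\ge C$,
$$\phi(1)\ge c,\qquad\phi(-1)\le-c,\qquad|g_\pm-\log G|\le C ,$$
and $\phi$ is $C$-Lipschitz.

### 5.3 Convergence of the 0-1 Loss

By Lemma 3, the attention odds of the matching demonstrations are of order $G\varphi/(1-\varphi)$. The model therefore returns the correct label when $G\varphi$ is large, and the opposite label when $G\varphi$ is small. On $\mathcal D_S$, the second case is exactly the unanswerable case.

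## 6 Conclusion

In the multi-concept model, regularized SGD learns every concept from a near-optimal number of prompts and keeps what it has learned. The remaining error comes mainly from prompts with no matching demonstration. Weight decay decides how rare a matching demonstration may be. Explicit dependence on $L$, and the case $L=2$, remain open.

## References

1. D. Bu, W. Huang, A. Han, A. Nitanda, T. Suzuki, Q. Zhang, H.-S. Wong. Provably transformers harness multi-concept word semantics for efficient in-context learning. NeurIPS 2024. arXiv:2411.02199.
2. H. Li, M. Wang, S. Lu, X. Cui, P.-Y. Chen. How do nonlinear transformers learn and generalize in in-context learning? ICML 2024.
3. D. Bu, W. Huang, A. Han, A. Nitanda, Q. Zhang, H.-S. Wong, T. Suzuki. Provable in-context vector arithmetic via retrieving task concepts. ICML 2025.
4. Y. Huang, Y. Cheng, Y. Liang. In-context convergence of transformers. ICML 2024.
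5. W. Shen, R. Zhou, J. Yang, C. Shen. On the training convergence of transformers for in-context classification of Gaussian mixtures. arXiv:2410.11778.
6. C. Zhang, Y. Cao. Transformers efficiently perform in-context logistic regression via normalized gradient descent. arXiv:2605.06609.
7. Y. Han, D. Ghoshdastidar. Training dynamics of transformers on unbounded inputs: attention learning can lag output layer learning. arXiv:2610.20337.
8. H. H. Le, J. Lok, A. Nitanda, Y. S. Tan. Learning decision-stump thresholds in context: dynamics of softmax attention. arXiv:2610.07074.
9. L. Pillaud-Vivien, A. Rudi, F. Bach. Exponential convergence of testing error for stochastic gradient methods. COLT 2018.
10. A. Nitanda, T. Suzuki. Stochastic gradient descent with exponential convergence rates of expected classification errors. AISTATS 2019.
11. S. Yashima, A. Nitanda, T. Suzuki. Exponential convergence rates of classification errors on learning with SGD and random features. AISTATS 2021.
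12. H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
13. H. Min, E. Mallada, R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. ICLR 2024.
14. M. Wang, C. Ma. Understanding multi-phase optimization dynamics and rich nonlinear behaviors of ReLU networks. NeurIPS 2023.
15. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS 2018.
16. M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. SIAM J. Control Optim. 44, 2005.
17. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1994.
18. K. Park, Y. J. Choe, Y. Jiang, V. Veitch. The geometry of categorical and hierarchical concepts in large language models. arXiv:2406.01506.
19. H. Yang, B. Kailkhura, Z. Wang, Y. Liang. Training dynamics of transformers to recognize word co-occurrence via gradient flow analysis. NeurIPS 2024.

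## A Limitation

Condition 1 is not implied by the conditions of [1]. We need $L\ge3$, and $G$ must be large in terms of $L,\kappa_x,\kappa_y,G_O,g_0$. This threshold comes from a compactness argument and is not explicit. Items 3–5 carry powers of $H$, which is constant or polylogarithmic in the two regimes of Section 4. We hold $\sigma_0\mathsf u$ fixed at an arbitrary positive value. This excludes the scale $\sigma_0\mathsf u=\widetilde O(K^{-1/2})$, which [1] assumes and says it uses only for its OOD result.

The floor $2^{-L}$ is not the Bayes error. We prove that it is optimal over all weights only in the absence of noise.

## B Preliminary Lemmas

### B.1 Concentration

For a standard Gaussian vector $\xi$ and a matrix $A$, Gaussian concentration gives
$$\mathbb P\big(\|A\xi\|>\|A\|_F+\sqrt{2x}\,\|A\|_{\rm op}\big)\le\exp(-x).\tag{3}$$

**Lemma 4 ([17], Theorem 3.3).** Let $D_j$ be martingale differences in a Hilbert space. Suppose that $\sum_j\mathbb E_{j-1}\|D_j\|^p\le\frac{p!}2Vb^{p-2}$ almost surely for all integers $p\ge2$. Then $\mathbb P(\|\sum_jD_j\|\ge x)\le2\exp(-x^2/(2V+2bx))$.

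Let $W_O$ be the matrix with rows $w_i/\sqrt m$, formed from the unprojected neurons.

**Lemma 5 (Initialization).** With probability at least $1-\delta/3$, every concept has the initial state required by Definition 3. Moreover, $\max_i\|w_i^{(0)}\|\le C\sqrt{d+\ell}$ and $\|W_O^{(0)}\|_{\rm op}\le C\sqrt{1+d/m}$.

*Proof.* As a function of $w_i$, the quantity $Z_i$ is positively homogeneous and 1-Lipschitz. Its value at $q^{r_i}$ is at least $(1-\kappa_y^2)/8$. So a neuron is good if its projection lies within $\iota$ of $16\iota q^{r_i}/(1-\kappa_y^2)$. This has probability at least $c$, and Hoeffding's inequality gives the number of good neurons.

The remaining claims follow from Gaussian concentration. Here we use that a projected neuron has mean norm at most $\sqrt2\iota$, and that an $m\times d$ standard Gaussian matrix has mean operator norm at most $\sqrt m+\sqrt d$. Since $m\ge C\ell$, the total failure probability is at most $C(K_1+m)\exp(-\ell)\le\delta/3$. ∎

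### B.2 Geometry of One Neuron

The two neuron signs are symmetric under exchanging $+$ and $-$. Throughout, we give arguments about a single neuron for $r_i=+1$. Write $A_i^e=\langle w_i,q^e\rangle$.

**Lemma 6.** Along a reduced trajectory, a neuron with $r_i=+1$ has the following properties.

(a) Suppose $Z_i>0$. Then $\langle w_i,v(s)\rangle\ge Z_i$ on $[1/4,1]$. Either $\langle w_i,\boldsymbol d\rangle\ge Z_i/2$, or $\langle w_i,v(s)\rangle\ge Z_i/4$ on $[-1,1]$. If the first entry attains the minimum defining $Z_i$, then $A_i^-\le-4Z_i$.

(b) $\langle w_i,\boldsymbol d\rangle\ge\frac{1-\kappa}2[A_i^+]_+-U_i$.

(c) The function $h(s)=[\langle w_i^\circ,v(s)\rangle]_+/U_i$ is nonincreasing and 1-Lipschitz, with $0\le h\le1$ and $h(1)=0$. Moreover,
$$\dot U_i\le-U_i+G_O\,\mathbb E[e\psi h(s)]+C\epsilon_i.\tag{4}$$
Inequality (4) also holds with $w_i$ in place of $w_i^\circ$ in the definitions of $U_i$ and $h$.

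*Proof.* Drop the index and put $\beta=\langle w,\boldsymbol d\rangle$.

(a) The first claim is clear if $\beta\ge0$. If $\beta<0$, then $A^-\ge Z$, so $A^+\ge8Z+\kappa A^-\ge Z$, and the claim follows by linearity. The second claim follows from $A^-\ge Z-5\beta/4$. If the first entry equals $Z$, the second equals $\frac18((1-\kappa)Z+(3+5\kappa)\beta/4)$. This is at least $Z$ only if $\beta\ge4Z$. Then $A^-=Z-5\beta/4\le-4Z$.

(b) Use the orthonormal basis $q^+$, $(q^--\kappa q^+)/\sqrt{1-\kappa^2}$. If $w=(x,y)$, then $w^\circ=(-[-x]_+,[y]_+)$. Also $\boldsymbol d=\frac12(1-\kappa,-\sqrt{1-\kappa^2})$. Hence $\langle w-w^\circ,\boldsymbol d\rangle\ge\frac{1-\kappa}2[x]_+$.

(c) The function $h$ is convex, nonnegative and zero at $s=1$, so it is nonincreasing. In the basis above, $v=v(s)$ has nonnegative coordinates. According to the quadrant of $w$, one of the following holds:
$$w^\circ=0,\qquad w^\circ=w,\qquad0\le\langle w^\circ,v\rangle\le\langle w,v\rangle,\qquad\langle w,v\rangle\le\langle w^\circ,v\rangle\le0 .$$
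In each case $|\chi\langle w^\circ,v\rangle-[\langle w^\circ,v\rangle]_+|\le\iota\epsilon_i$. Now use $U\dot U=\langle w^\circ,\dot w\rangle$, $\langle w^\circ,w\rangle=U^2-\iota^2$, $U\ge\iota$ and $\iota\le\epsilon_i$. The same computation applies to $w$. ∎

Parts (a) and (b) give the slope bounds that we need. Always $\phi^\flat\ge-\bar U$. If all good neurons of sign $e'$ have $Z_i\ge Z>2\iota/G$, then
$$\phi^\flat\ge cZ-\bar U\qquad\text{whenever }e's\ge1/4.\tag{5}$$

### B.3 ODE Systems

Put $\bar\tau=1-\exp(-\tau)$ and $P=\|\beta_K\|^2$. Note that $1-s^2\asymp\exp(-|g_e|)$ for $0<n<L$, and $1-s^2=0$ otherwise.

**Lemma 7.** On any initial time interval on which Definition 3 holds, the following are true.

(a) $\|w_i\|\le\|w_i(0)\|+C\bar\tau$. Both $|\phi|$ and the Lipschitz constant of $\phi$ are at most $C(\bar\tau+1/G)$. Hence $\psi\ge c$ and $|J_e|\le C(G\bar\tau+1)\exp(-|g_e|)$.

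(b) $\|\beta_K\|,\|\beta_Q\|,\|\alpha_Q\|\le C\sqrt G$, and in nuclear norm
$$\beta_Q\beta_Q^\top+\alpha_Q\alpha_Q^\top-\beta_K\beta_K^\top=g_0\exp(-2\tau)\,\hat{\boldsymbol a}\hat{\boldsymbol a}^\top+O(G^{-1/2}).\tag{6}$$

(c) Up to errors $O(G^{-1/2})$,
$$\begin{aligned}\dot P&=-2P+J_+g_++J_-g_-,\\ \dot g_e&=-2g_e+2\|\boldsymbol b\|^2\big[J_e(P+\|u_e\|^2)+J_{-e}(\langle u_+,u_-\rangle-\kappa'P)\big].\end{aligned}\tag{7}$$

*Proof.* Part (a) follows from $\frac d{d\tau}\|w_i\|\le-\|w_i\|+G_O+\epsilon_i$.

For (b), let $V$ be the sum of the three squared norms. Then $\dot V=-2V+2\sum_eJ_eg_e+O(\sqrt V/G)\le-V+CG$, so $V\le CG$. In the derivative of the left side of (6), the terms containing $\Sigma$ and $\Delta$ cancel. Integrating what remains gives (6).

For (c), note that up to $O(1/G)$ we have $\dot\beta_K=-\beta_K+\|\boldsymbol b\|\sum_eJ_eu_e$ and $\dot u_e=-u_e+\|\boldsymbol b\|(J_e-\kappa'J_{-e})\beta_K$. ∎

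Taking the trace of (6), and its quadratic form at $\beta_K$, gives
$$\|u_e\|^2\le P+g_0+O(G^{-1/2}),\qquad\langle\beta_K,\beta_Q\rangle^2+\langle\beta_K,\alpha_Q\rangle^2=P^2+O(P).\tag{8}$$
Thus $|g_e|\le C(P+1)$. For $P\ge C$, we also have $\|u_e\|^2\le2P$ and $\max_e|g_e|\ge cP$.

## C Model Details and Proof of Lemma 1

In this section $w_i$ is an unprojected neuron and $P_k$ is the projection on $\mathrm{span}(\boldsymbol c_k,\boldsymbol d_k)$. The index $X$ ranges over $\{K,Q\}$. We condition on the event of Lemma 5.

### C.1 Gradients

For one prompt, let $v=\sum_lp_ly_l$, $\mathbb 1_i=\mathbb 1\{\langle w_i,v\rangle>0\}$ and $\psi=(1+\exp(ef))^{-1}$. Put $\pi_l=\frac{p_l}m\sum_ir_i\mathbb 1_i\langle w_i,y_l-v\rangle$. The update is
$$\Psi^{(t+1)}=(1-\bar\eta_t)\Psi^{(t)}+\bar\eta_t\frac{K_1}B\sum_{S\in\mathcal B_t}F(S),$$
where $F$ has the blocks
$$F_i=G_Or_ie\psi\mathbb 1_iv,\qquad F_K=Ge\psi\sum_l\pi_l(W_Qx_{L+1})x_l^\top,\qquad F_Q=Ge\psi\sum_l\pi_l(W_Kx_l)x_{L+1}^\top .$$
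On a clean prompt, $\sum_l\pi_lx_l=(1-s^2)\phi^\flat\boldsymbol b$, with $\chi_i=\mathbb 1_i$. Averaging over the signs therefore gives the forcing terms of (2). Also $F_K\hat{\boldsymbol a}=0$ on clean prompts.

### C.2 Induction Hypothesis and Moments

We prove the following hypothesis $\mathcal H_t$ about $\Psi^{(t)}$ by induction. Its constant $C_1$ depends only on the constants of Lemma 7. For all $i,j,k,X$,
$$\|W_XM_j\|\le C_1\sqrt G,\qquad\|P_kw_i\|\le\|P_kw_i^{(0)}\|+C_1,$$
$$\|W_X-\rho_tW_X^{(0)}\|_F\le G^2\sqrt{K_1},\qquad\|w_i-\rho_tw_i^{(0)}\|\le G^2\sqrt{K_1}.$$
It holds at $t=0$. In this subsection, assume $\mathcal H_t$ and draw a fresh prompt.

**Extra features.** Let $\mathsf n$ count the extra features in the prompt, and let $\mathsf n'$ count the task-relevant ones. Then
$$\mathbb E\exp(2\mathsf n)\le C,\qquad\mathbb E\mathsf n'^2\le CK_1/K,\qquad\mathsf n'\le CK_1,\qquad\mathbb P(\mathsf n'\ge j)\le(K_1/K)^{j/2}.$$

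**Gaussian noise.** Each $A\in\{I,W_K,W_Q,W_O\}$ satisfies
$$\|A\|_F\le CG^2\sqrt{d+\ell},\qquad\|A\|_{\rm op}\le CG^2\sqrt{K_1+d/m}.\tag{9}$$
Let $\Xi$ be the largest value of $\|A\xi\|$ over these matrices and the noise vectors on which they act. By (3) and Condition 1,
$$\mathbb P\big(\Xi>CG^2H^{-1}\sqrt x\big)\le C\exp(-x\ell)\qquad(x\ge1).\tag{10}$$
Similarly, $\sigma\|w_i\|\le CG^2/H$.

**Logits.** Condition on the co-concept and the signs, and put $\zeta_l=x_l-\mu_k^{e_l}$. These vectors are independent. They satisfy $\mathbb E\|\zeta_l\|^2\le C$ and $\mathbb E\zeta_l\zeta_l^\top\preceq(\sigma^2+4/K)I\preceq(5/K)I$. Splitting off $\rho_t\sqrt{g_0}I$ from $W_X$ gives
$$\mathbb E\|W_X\zeta_l\|^2\le C,\qquad\mathbb E(W_X\zeta_l)(W_X\zeta_l)^\top\preceq CG^4(K_1/K)\,I.\tag{11}$$
A logit differs from its clean value by
$$\langle W_K\zeta_l,W_Q\mu_k^e\rangle+\langle W_K\mu_k^{e_l},W_Q\zeta_{L+1}\rangle+\langle W_K\zeta_l,W_Q\zeta_{L+1}\rangle .$$
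By (11) and independence,
$$\mathbb E(\text{logit}-\text{clean logit})^2\le CG^5K_1/K.\tag{12}$$
We will also use that softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, and that
$$\frac1m\sum_i|\langle w_i,y_l-q_k^{e_l}\rangle|\le C\mathsf n'+\Xi .$$

### C.3 Sampling Noise

Let $\Lambda_t=1+2\log(1+t/\gamma)$. Call a prompt at step $t$ *regular* if $\Xi\le\sqrt{\Lambda_t}$ and $\mathsf n'\le CR\Lambda_t$. Under $\mathcal H_t$, a prompt is irregular with probability at most $C\exp(-\ell)(1+t/\gamma)^{-2}$. So with probability at least $1-\delta/3$, all prompts drawn before the hypothesis first fails are regular.

Let $\tilde F=F\cdot\mathbb 1\{\text{regular}\}$, and set $\tilde F=0$ from the first failure of the hypothesis on. Define $\mathcal N_0=0$ and
$$\mathcal N_{t+1}=(1-\bar\eta_t)\mathcal N_t+\bar\eta_t\frac{K_1}B\sum_{S\in\mathcal B_t}(\tilde F-\mathbb E_t\tilde F).$$

By the *coordinates* of a parameter array we mean $W_XM_j$, $\langle w_i,q_k^\pm\rangle$, $W_X/\sqrt{K_1}$ and $w_i/\sqrt{K_1}$, with Euclidean or Frobenius norms. There are at most $CKm$ of them. Each coordinate $Y$ of $F$ satisfies
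$$\|Y\|\le CG^{3/2}(1+\mathsf n'+\Xi)(1+\mathsf n+\Xi)\,I_Y.\tag{13}$$
For the first two types, $I_Y$ is $\max_l|\langle x_l,M_j\rangle|$ or $\max_l|\langle y_l,q_k^\pm\rangle|$. For the last two, $I_Y=(\sqrt{1+\mathsf n}+\Xi)/\sqrt{K_1}$.

For the first two types, $I_Y$ is at most $2\cdot\mathbb 1_E$ plus the largest of $L+1$ absolute Gaussians of variance at most $\sigma^2$. Here $E$ is the event that the feature or its opposite occurs in the prompt, and $\mathbb E[\exp(2\mathsf n)\mathbb 1_E]\le C/K_1$. Also $I_Y\le2+\Xi$.

For the last two types, the bound $\|W_X\|_{\rm op}\le CG^2\sqrt{K_1}$ also gives $\|Y\|\le CG^3(1+\mathsf n'+\Xi)(\sqrt{1+\mathsf n}+\Xi)^2$.

Hence every coordinate $Y$ of $\tilde F$ satisfies
$$\|Y\|\le CG^3R\Lambda_t^2(1+\mathsf n),\qquad\mathbb E_t\big[\exp(\mathsf n)\|Y\|^2\big]\le CG^3/K_1 .$$
It follows that $\mathbb E_t\|Y\|^p\le p!\,(CG^3/K_1)(CG^3R\Lambda_t^2)^{p-2}$ for $p\ge2$. Centering changes only the constants.

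The weight of step $t$ in $\mathcal N_T$ is
$$\bar\eta_t\prod_{t<t'<T}(1-\bar\eta_{t'})=\frac{2(\gamma+t-1)}{(\gamma+T-2)(\gamma+T-1)}\le\frac4{\gamma+T},$$
and these weights sum to at most one. By Lemma 4 and item 5 of Condition 1, a coordinate of $\mathcal N_T$ exceeds $\epsilon_*$ with probability at most
$$2\exp\Big(-\frac{c\,\epsilon_*^2B(\gamma+T)}{G^3K_1R\Lambda_T^2}\Big)\le2\exp\big(-cG\ell\sqrt{1+T/\gamma}\big).$$
The sum over all $T$ and all coordinates is at most $\delta/3$. From now on, we work outside these failure events.

### C.4 The Drift

Assume $\mathcal H_0,\dots,\mathcal H_t$, and put $\bar\Psi=\Psi-\mathcal N$. Then
$$\bar\Psi^{(t+1)}=(1-\bar\eta_t)\bar\Psi^{(t)}+\bar\eta_tK_1\mathbb E_t\tilde F.\tag{14}$$
Interpolate $\bar\Psi$ linearly between the times $\tau_t$. We check that its state for concept $k$ satisfies (2) on $[\tau_t,\tau_{t+1}]$.

**Other co-concepts.** Take a coordinate of the first two types, and a prompt whose co-concept does not own the corresponding feature. The event $E$ then requires an extra feature. By (13), such prompts contribute to $K_1\mathbb E_t\tilde F$ at most
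$$CK_1G^{3/2}(1/K+\sigma)\le CG^{3/2}/H.\tag{15}$$

**Co-concept $k$.** These prompts contribute $\mathbb E_t[\tilde F\mid k]$, which is $O(G^{3/2})$ on the state. Since $\gamma\ge H$, the interpolated state therefore stays close to the state of $\Psi^{(t)}$. The distance is at most $C\epsilon_*$ for attention vectors and at most $C\epsilon_*G\epsilon_i$ for neuron $i$.

Condition also on the signs. Each of $F_X\hat{\boldsymbol a}$ and $F_X\hat{\boldsymbol b}$ is a sum of $L$ terms of the form $G\cdot(\text{scalar})\cdot W_{X'}x_l$. The factors of the scalar have bounded moments of every fixed order. We make four replacements.

1. Replace $W_{X'}x_l$ by $W_{X'}\mu_k^{e_l}$. Test against a unit vector and apply Cauchy–Schwarz with (11). The expectation changes by at most $CG^3/H$.
2. Remove the truncation. Replace all factors of the scalar by their clean values, but keep the actual indicators $\mathbb 1_i$. By Section C.2, the scalar changes by at most $CG^{5/2}/H$ in $L^1$. The expectation changes by at most $CG^4/H$.
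3. Replace the state of $\Psi^{(t)}$ by the interpolated state, again keeping the $\mathbb 1_i$. Logits change by at most $C\sqrt G\epsilon_*$, and the expectation by at most $CG^2\epsilon_*$.
4. The expression is now linear in the $\mathbb 1_i$, so taking the expectation replaces them by their conditional probabilities. By exchangeability, these depend on the signs only through $(e,n)$. Round them to $0$ or $1$ wherever Definition 3 requires it. This defines $\chi_i$.

To bound the rounding error, compare the actual and the reduced preactivations on the event $\mathsf n'=0$. Their difference is at most
$$CG\epsilon_i\big(\|p-p^{\rm clean}\|_1+\sqrt G\epsilon_*\big)+\max_l|\langle w_i,\xi_{y,l}\rangle| .$$
The deterministic term is at most $\iota\epsilon_i/2$. The random terms have $L^2$ norm at most $CG^{7/2}\epsilon_i/H=CG^{-3/2}\iota\epsilon_i$. Also $\mathbb P(\mathsf n'>0)\le C/H^2$. By Chebyshev's inequality, rounding changes each gate by at most $CG^{-3}$. It therefore changes the drift by at most $CG^{-3/2}$.

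The same replacements apply to $P_kF_i$, with smaller errors. Finally, evaluate the decay term at the interpolated state. Since $H\ge G^6$ and $\epsilon_*\le G^{-4}$, the total errors are within those allowed in (2). In the same way, the forcing term of $W_K\hat{\boldsymbol a}$ has norm at most $1/G$.

### C.5 Closing the Induction

Lemma 7 now applies up to time $\tau_{t+1}$. Together with the bounds on $\mathcal N_{t+1}$ and on the forcing of $W_K\hat{\boldsymbol a}$, it gives the first line of $\mathcal H_{t+1}$ for the task-relevant features. For irrelevant features, (14) and (15) give
$$\|W_X^{(t+1)}\nu_j\|\le C(\rho_{t+1}+\epsilon_*).\tag{16}$$

For the second line, use the inequality $\|\mathbb E[Yx^\top]\|_F^2\le\mathbb E\|Y\|^2\,\|\mathbb Exx^\top\|_{\rm op}$. Averaged over the co-concept, both $\mathbb Ex_lx_l^\top$ and $\mathbb Ey_ly_l^\top$ have operator norm at most $C/K_1$. So each block of $K_1\mathbb E_t\tilde F$ has norm at most $CG^{3/2}\sqrt{K_1}$. By (14), each displacement is at most $(CG^{3/2}+\epsilon_*)\sqrt{K_1}\le G^2\sqrt{K_1}$.

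This proves $\mathcal H_{t+1}$, and with it Lemma 1. ∎

## D Convergence of the Reduced Trajectories

All differential inequalities hold almost everywhere. We repeatedly use the barrier principle: if a Lipschitz function has $\dot x\le0$ whenever $x>x_0$, it never exceeds the larger of $x_0$ and its initial value.

### D.1 First Stage: Proof of Lemma 2

Suppose the lemma fails for some $\Gamma,\omega$, with $c_*$ as chosen at the end of the proof. Then there is a sequence of counterexamples with $G\ge\theta_*\to\infty$. Put $\theta=\sqrt G\,\tau$ and $j_e=J_e/\sqrt G$. A prime denotes $d/d\theta$. The notation $o(1)$ is uniform on bounded $\theta$-intervals.

Lemma 7 gives $|j_e|\le C(\theta+1)$. By Grönwall's inequality, the attention vectors are uniformly bounded and Lipschitz on bounded $\theta$-intervals. Their components outside $\mathrm{span}(\boldsymbol a,\boldsymbol b)$ are $o(1)$.

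Initially $g_++g_-=4\|\boldsymbol b\|^2g_0$. Let $\theta^\sharp$ be the first time at which this sum has halved. Pass to a subsequence along which:

- $\|\boldsymbol b\|$ converges, and $\theta^\sharp$ converges in $(0,\infty]$;
- the coordinates of the attention vectors in the basis $\hat{\boldsymbol a},\hat{\boldsymbol b}$ converge locally uniformly;
- each $j_e$ converges weak-$*$ on bounded intervals.

**Step 1: the neurons before $\theta^\sharp$.** Put $c_0=\log(6/5)$ and
$$\varpi=\exp(\min\{g_+,g_-,0\}),\qquad T_e(\theta)=\int_0^\theta\varpi\,\mathbb 1\{g_e>-c_0\}.$$
Since $g_++g_->0$, we have $\int_0^\theta\varpi\le T_++T_-$.

Pair the two prompts that have the same demonstrations and opposite queries. Let $s_+,s_-$ be their values of $s$, and let $n_+$ be the number of positive demonstrations. If $n_+\in\{0,L\}$, then $s_+=s_-\in\{-1,1\}$. Otherwise
$$s_e=\tanh\tfrac12\Big(\log\frac{n_+}{L-n_+}+eg_e\Big),\qquad s_+-s_-\asymp\int_{-g_-}^{g_+}\exp(-|x|)\,dx\asymp\varpi .$$
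The last relation uses $g_++g_-\ge c$.

By Lemma 7, $\psi=\frac12+o(1)$. So the expectation in (4) equals $\frac14\mathbb E[h(s_+)-h(s_-)]+o(1)$. This is at most $o(1)$ for $w_i^\circ$, and at most $C\varpi+o(1)$ for $w_i$. Integrating and averaging over the neurons gives
$$\sqrt G\,\bar U=o(1),\qquad\frac{\sqrt G}m\sum_i\|w_i\|\le C\int_0^\theta\varpi+o(1).\tag{17}$$

Now take a good positive neuron, at a time when $Z_i\ge\iota/2$. Let $\chi^\pm$ be its gates on a pair. Up to a positive constant factor and an error $o(1)$, the pair contributes to $\dot w_i$ the vector
$$\chi^+v(s_+)-\chi^-v(s_-)=\chi^-(s_+-s_-)\boldsymbol d+(\chi^+-\chi^-)v(s_+).$$
We examine its effect on an entry that attains the minimum in $Z_i$, using Lemma 6(a).

- If $n_+=L$, both gates equal one and the vector vanishes.
- If $n_+=0$, the vector is a multiple of $q^-$. The second entry annihilates $q^-$. When the first entry attains the minimum, both gates are zero.
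- If $0<n_+<L$, then $\chi^+\ge\chi^-$. Indeed, either the neuron is active on all of $[-1,1]$, or its two preactivations differ by at least $c\iota\varpi>2\iota\epsilon_i$. Both entries are nonnegative on $\boldsymbol d$ and on every $v(s)$, so the effect is nonnegative.
- If moreover $n_+=L-1$ and $g_+>-c_0$, then $s_+\ge1/4$, because $L\ge3$. So $\chi^+=1$. Both entries are at least $c$ on $\boldsymbol d$ and on $v(s_+)$, so the effect is at least $c\varpi$.

Thus $\dot Z_i\ge c\varpi\mathbb 1\{g_{r_i}>-c_0\}-o(1)$. Both gaps are positive on an initial $\theta$-interval that does not depend on $G$. So $T_e(\theta)/\theta$ is bounded below on bounded intervals, and the $o(1)$ term can be absorbed. We obtain
$$Z_i\ge\iota+c\,G^{-1/2}T_{r_i}(\theta).\tag{18}$$
In particular, the assumption $Z_i\ge\iota/2$ persists.

If $g_e>-c_0$, the prompt with $n=L-1$ has $es\ge1/4$. If $g_e<c_0$, the prompt with $n=1$ has $es\le-1/4$. Insert (17) and (18) into (5) and pass to the limit, using Fatou's lemma for $T_e$. Before $\theta^\sharp$, the limit satisfies
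$$\begin{aligned}0\le j_e&\le C(T_++T_-)\exp(-|g_e|),\\ j_e&\ge cT_e\exp(-|g_e|)&&\text{if }g_e>-c_0,\\ j_e&\ge cT_{-e}\exp(-|g_e|)&&\text{if }g_e<c_0.\end{aligned}\tag{19}$$
The limit also satisfies the attention equations in (2), as well as (6) and (7), with $j_e$ in place of $J_e$ and with no decay or error terms.

**Step 2: the sum of the gaps in the limit.** Let $(X_0,X_1,X_2)$ and $(Y_0,Y_1,Y_2)$ be the components of $(\beta_K,\beta_Q,\alpha_Q)/\sqrt{g_0}$ along $\hat{\boldsymbol b}$ and $\hat{\boldsymbol a}$. By (6),
$$X_0^2=X_1^2+X_2^2,\qquad X_0Y_0=X_1Y_1+X_2Y_2,\qquad Y_0^2+1=Y_1^2+Y_2^2 .$$
The vector $X$ solves a linear equation from $(1,1,0)$, so it never vanishes. Hence $X_0>0$ and $X_1'=\|\boldsymbol b\|^2(j_++j_-)X_0\ge0$. Therefore $X_0\ge X_1\ge1$.

The three identities give $\sum_{a=1,2}(Y_a-X_aY_0/X_0)^2=1$. Consequently
$$Y_0Y_1\ge Y_0^2X_1/X_0-|Y_0|\ge-X_0/(4X_1),$$
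and so
$$g_++g_-=4\|\boldsymbol b\|^2g_0(X_0X_1+Y_0Y_1)\ge3\|\boldsymbol b\|^2g_0X_1^2 .$$
Thus $\theta^\sharp=\infty$ in the limit.

Suppose $X_1$ were bounded. Then $j_++j_-$ would be integrable, so the attention vectors would be bounded. But then (19) would bound $j_e$ away from zero for $\theta\ge1$, a contradiction. Hence $g_++g_-\to\infty$.

**Step 3: each gap in the limit.** We have $P\ge g_0X_0^2\ge g_0$ and $\|u_e\|^2\le P+g_0$. So (7) gives
$$g_e'\ge cj_e\qquad\text{whenever }j_{-e}\le j_e/6.\tag{20}$$

If $|g_e|<c_0$, both lower bounds in (19) apply, and $j_{-e}/j_e\le C\exp(-g_{-e})$. For large $\theta$ this ratio is small, so $g_e'>0$. Therefore $g_e$ is either eventually nonnegative or eventually negative.

Suppose it is eventually negative. Then eventually $g_{-e}>0$ and $T_{-e}'\ge T_e'$, so $T_e/T_{-e}$ stays bounded. By (19), the ratio $j_{-e}/j_e$ is at most a fixed multiple of $\exp(-g_+-g_-)$, which tends to zero. By (20), $g_e$ eventually increases, so it is bounded. Its derivative is then bounded away from zero, a contradiction.

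So both gaps are eventually nonnegative, and $T_\pm/\theta\to1$. For large $\theta$, (19) and (20) give $g_e'\ge1$ whenever $g_e\le\Gamma+1$. Hence there is a fixed $\theta\ge1$ with $g_\pm>\Gamma$ and $T_\pm>\theta/2$.

Let $c_*$ be half the constant in (18); it does not depend on $\Gamma$ or $\omega$. By (17) and (18), the time $\tau_{\rm in}=\theta/\sqrt G$ has all the required properties far along the sequence. This contradicts the choice of the sequence. ∎

### D.2 Second Stage: Proof of Lemma 3

We choose a small constant $\omega$, then a large constant $P_0$, and then take $G$ large. Put $\Gamma=\log(L/\omega)$. In Steps 1–3, the constants $c,C$ do not depend on $\omega$ or $P_0$.

Since $|g_e|\le C(P+1)$, Lemma 2 with a large enough threshold gives a time $\tau_{\rm in}$ at which $g_\pm>\Gamma$ and $P>P_0$. By Grönwall's inequality, $P(\tau_{\rm in})$ is bounded independently of $G$. Define
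$$\phi_e=e\phi(e),\qquad\varrho(x)=(1+\exp x)^{-1}-2^{-L},\qquad\varrho_e=\varrho(\phi_e).$$
At $\tau_{\rm in}$ the outputs are $O(\tau_{\rm in})$, so $\varrho_\pm>0$. Let $[\tau_{\rm in},\tau_{\rm out})$ be the maximal interval on which $g_\pm>\Gamma$, $P>P_0$ and $\varrho_\pm>0$.

On this interval, $|s-e|\le2\omega$ if $n\ge1$, and $s=-e$ if $n=0$. Grouping the prompts by the endpoint nearest to $s$ gives
$$\dot w_i=-w_i+\tfrac12G_Or_i(\mathsf m_i^+q^+-\mathsf m_i^-q^-)+O(\omega+\epsilon_i).\tag{21}$$
Here $|\mathsf m_i^e|\le1$, and $\mathsf m_i^e=\varrho_e\mathbb 1\{A_i^e>0\}$ whenever $|A_i^e|>2\omega\|w_i\|+\iota\epsilon_i$.

**Step 1: the residuals stay positive.** Choose $b_i=C\omega(1+\|w_i(0)\|)$ so that it strictly exceeds this threshold at all times. Let $\mathrm{clip}_i$ be truncation to $[-b_i,b_i]$, and set
$$\tilde\phi_e=\frac em\sum_ir_i\big[A_i^e-\kappa\,\mathrm{clip}_i(A_i^{-e})-2b_i\big]_+ .$$
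Then $|\tilde\phi_e-\phi_e|\le C\omega$.

The undetermined gates drop out of the derivative of $\tilde\phi_e$. A positive bracket forces $A_i^e>b_i$, and hence $\mathsf m_i^e=\varrho_e$. If $|A_i^{-e}|<b_i$, the bracket depends on $w_i$ through $q^e-\kappa q^{-e}$, which annihilates $q^{-e}$. Otherwise $\mathsf m_i^{-e}\in\{0,\varrho_{-e}\}$. Therefore
$$\dot{\tilde\phi}_e=-\tilde\phi_e+\frac{G_O}{2m}\sum_{i:\ \text{bracket}>0}\mathsf f_i+O(\omega),\qquad\mathsf f_i\in\{\varrho_e,\ (1-\kappa^2)\varrho_e,\ \varrho_e-\kappa\varrho_{-e}\}.\tag{22}$$

Let $\phi^*>0$ solve $x=\frac12G_O\varrho(x)$. Since $\mathsf f_i\le\varrho_e$ and $\varrho$ is decreasing, the barrier principle gives $\phi_e\le\phi^*+C\omega$. Since $\varrho(\phi^*)=2\phi^*/G_O>0$, we get $\varrho_\pm\ge c$ for small $\omega$.

**Step 2: the slopes stay positive.** The expectation in (4) is now $\frac12(\varrho_+h(1)-\varrho_-h(-1))+O(\omega)\le C\omega$. Together with $\bar U(\tau_{\rm in})\le\omega\tau_{\rm in}$, this gives $\bar U\le C\omega\bar\tau$.

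For a good positive neuron, the threshold in (21) is at most $C\omega\bar\tau$. While $Z_i$ exceeds it, Lemma 6(a) gives $\mathsf m_i^+=\varrho_+$. Moreover, either $\mathsf m_i^-=0$, or the entry attaining the minimum annihilates $q^-$. Both entries are at least $c$ on $q^+$. Hence $\dot Z_i\ge-Z_i+c$.

Starting from $Z_i\ge c_*\tau_{\rm in}$, we obtain $Z_i\ge c\bar\tau$. For small $\omega$, this stays above the threshold. Now (5) and Lemma 7 give
$$J_e\asymp G\bar\tau\exp(-g_e).\tag{23}$$

**Step 3: the margin.** Let $\tau\ge1$, and let $e$ minimize $\tilde\phi_e$. Then $\varrho_{-e}\le\varrho_e+C\omega$, so every $\mathsf f_i$ in (22) is at least $c$. Every good neuron of sign $e$ has a positive bracket, because $A_i^e\ge Z_i\ge c$.

So $x=\min_e\tilde\phi_e$ satisfies $\dot x\ge-x+c$. For small $\omega$, it follows that $\phi_\pm\ge c$ whenever $C\le\tau<\tau_{\rm out}$. We now fix $\omega$.

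**Step 4: the interval never ends.** By (8), $\max_eg_e\ge cP$. By (23), we can therefore choose $P_0$ so large that $g_e\le\Gamma+1$ implies $J_{-e}\le J_e/6$. Note also that $G\bar\tau\ge\sqrt G/2$.

If $P\le P_0+1$, both gaps are bounded. Then $J_\pm\ge c\sqrt G$, and $\dot P>0$ by (7). If $g_e\le\Gamma+1$, then $J_e\ge c\sqrt G$, and (7) gives
$$\dot g_e\ge-2g_e+\|\boldsymbol b\|^2PJ_e-1>0 .$$
Together with Step 1, these barriers show that $\tau_{\rm out}=\infty$.

**Step 5: the size of the gaps.** By (7),
$$\dot g_e-\dot g_{-e}=-2(g_e-g_{-e})+2\|\boldsymbol b\|^2(J_eV_e-J_{-e}V_{-e})+O(G^{-1/2}),$$
where $V_e=(1+\kappa')P+\|u_e\|^2-\langle u_+,u_-\rangle$. We have $\|u_\pm\|^2\le2P$ and $\|u_e\|^2-\langle u_+,u_-\rangle\ge-\|u_{-e}\|^2/4$. Hence $P/2\le V_e\le6P$.

By (23), this derivative is positive when $g_{-e}-g_e\ge C$. So $|g_+-g_-|\le C$ for all $\tau\ge\tau_{\rm in}$. This means that $\langle\beta_K,\alpha_Q\rangle=O(1)$, and (8) then gives $g_e=2\|\boldsymbol b\|^2P+O(1)$.

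Put $x=2\|\boldsymbol b\|^2P-\log G$. By (7) and (23),
$$P\big(c\bar\tau\exp(-x)-3\big)\le\dot P\le P\big(C\exp(-x)-1\big).$$
The upper bound gives $x\le C$. For $\tau\ge1$ and $x\le-C$, the lower bound gives $\frac d{d\tau}\exp(x)\ge c$. Hence $x\ge-C$ for $\tau\ge2$. The Lipschitz bound on $\phi$ is in Lemma 7. ∎

## E The 0-1 Loss and Out-of-Distribution Generalization

*Proof of Theorem 1 and Proposition 1.* Work on the event of Lemma 1, and let $T\ge G\gamma$. Then $\tau_T\ge2\log(1+T/\gamma)\ge2\log G$. So Lemma 3 applies, and $\rho_T\le G^{-2}$.

Consider a clean prompt of any length with matching fraction $\varphi$. At the reduced state, the attention odds of the matching demonstrations are $\exp(g_e)\varphi/(1-\varphi)$, and $\exp(g_e)\asymp G$. Since $\phi$ is $C$-Lipschitz and $\pm\phi(\pm1)\ge c$,
$$e\phi(s)\ge c\ \text{ if }\varphi\ge C/G,\qquad e\phi(s)\le-c\ \text{ if }\varphi\le c/G.\tag{24}$$
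The same holds for $f(\cdot\,;\Psi^{(T)})$, which differs from $\phi(s)$ by $O(\sqrt G\epsilon_*)$.

These signs survive if every logit, and every quantity $\frac1m\sum_i|\langle w_i,y_l-q_k^{e_l}\rangle|$, is within a small constant of its clean value. That constant does not depend on the length of the prompt.

*Unambiguous prompts.* By (16), at most $G$ irrelevant features move $W_Xx_l$ by at most $C/G$. If also $\Xi\le1/G$, the logits move by $O(G^{-1/2})$, and the signs in (24) survive. This proves the first part of Proposition 1. By (3) and (9), for length $L$,
$$\mathbb P(\Xi>1/G)\le C\exp\Big(-\frac{c}{G^6\sigma_*^2(K_1+d/m)}\Big).$$
An answerable prompt of length $L$ has $\varphi\ge1/L\ge C/G$. This proves Theorem 1(ii).

*Random extra features.* By (12), a given logit moves by more than a small constant with probability at most $CG^5K_1/K$. A given label has a task-relevant extra feature with probability at most $2K_1/K$. By (10), its noise is too large with probability at most $C/K$. A union bound over the demonstrations proves the second part of Proposition 1.

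On $\mathcal D_S$, we have $\varphi=0$ with probability $2^{-L}$, and $\varphi\ge1/L$ otherwise. This proves Theorem 1(i). ∎

## F Lower Bounds

*Proof of Theorem 2.* (i) With probability at least $2^{1-L}(1-2LK_1/K)$, all demonstrations share one sign and none has a task-relevant extra feature. Their labels then coincide, so $f$ does not depend on the query. The query sign is independent and uniform. The conditional error is therefore at least $1/2$.

(ii) Consider the latent pattern in which every token contains exactly $\mu_1^+$ and $\mu_2^-$. It arises with $(k,e)=(1,+)$ and with $(k,e)=(2,-)$. Each case has probability
$$\frac1{2K_1}\,2^{-L}\big(K^{-1}(1-1/K)^{K-3}\big)^{L+1}\ge\frac{2^{-L}}{2K_1(3K)^{L+1}} .$$
The observed prompt has the same law in both cases, and the labels are opposite.

(iii) Fix a dictionary. For each $k$ independently, with probability $1/2$, exchange $(\mu_k^+,q_k^+)$ and $(\mu_k^-,q_k^-)$. This exchange does not alter the law of prompts with another co-concept. It reverses the correct label of every prompt with co-concept $k$. So if some concept is never the co-concept of a training prompt, the learner fails with conditional probability at least $1/2$.

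Let $V$ count these missing concepts. Its mean is $\bar V=K_1(1-1/K_1)^N$, and $\mathbb EV^2\le\bar V+\bar V^2$. By Cauchy–Schwarz,
$$\frac{\bar V}{1+\bar V}\le\mathbb P(V\ge1)\le2\delta .$$
Hence $\bar V\le4\delta$. The claim follows from $-\log(1-1/K_1)\le1/(K_1-1)$. ∎
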